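# Random Reshuffling Bounds Its Own Variance in Large-sum Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of random reshuffling (RR) on general smooth nonconvex sums assume that the variance of the component gradients is bounded, or at least controlled by the objective. This report asks what happens when nothing is assumed about it. We show that RR controls the variance by itself. If the components have Lipschitz gradients and their average is bounded below, then the gradient tends to zero almost surely for all nonincreasing stepsizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^3<\infty$, and the variance along the run is $O(1/\gamma_t)$. The exponent 3 cannot be raised. The statement is false for SGD, for a fixed order, and for the proximal version of RR. With a Lipschitz Hessian, the expected gradient norm after $T\ge n^3$ epochs is $O((nT)^{-1/4})$, and no choice of permutations gives a better rate.

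## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2. \tag{1}$$

Niu [1] compared three ways of visiting the components: independent sampling (SGD), a fixed cyclic order (IG), and a fresh random permutation in each epoch (RR). Using the Moreau envelope, that report obtained the rate $O(T^{-2/3})$ for RR on smooth nonconvex sums. Four conditions appear in the argument.

- **(A0)** $f^*:=\inf f>-\infty$.
- **(A1)** Every $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** Every $\nabla^2f_i$ is $L_H$-Lipschitz.
- **(A3)** Every $\nabla f_i$ is bounded.

The theorem in [1] lists (A1) and (A2) as its hypotheses, although its proof and constants use (A3). This suggests a question: *what is true of RR when (A3) is removed and nothing takes its place?*

The difficulty lies in the variance

$$\nu(x)^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

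Under (A0)–(A2) it can grow like $L^2\|x\|^2$ along directions in which $f$ is flat. Gradient errors can then move the iterate outward, where the errors are larger still.

### 1.1 Overview of the Results

1. Under (A0) and (A1) alone, RR keeps $f+\gamma_t\nu^2$ bounded and drives $\nabla f$ to zero (Theorem 1).
2. The worst-case rate for the squared gradient is $T^{-1/2}$. With (A2) it is $(nT)^{-1/2}$, which is optimal among all choices of permutations (Theorem 2).
3. If each $f_i$ is replaced by its Moreau envelope with parameter $\kappa\gamma_t$, convergence survives for $\kappa<1/2$ and can fail for $\kappa>1/2$ (Theorem 3).
4. The stepsize exponent in Theorem 1 is sharp, and the theorem fails for SGD and IG (Theorem 4).

## 2 Comparison of the Three Orderings

Table 1 shows the behavior under (A0) and (A1) with stepsizes $\gamma_t=\alpha t^{-s}$.

| Stepsize exponent | SGD | IG | RR |
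|---|---|---|---|
| $1/3<s\le1/2$ | can diverge | can diverge | always converges |
| $0<s\le1/3$ | can diverge | can diverge | can diverge |

Table 1: "Converges" means $\nabla f\to0$ almost surely. "Diverge" means $f\to\infty$ and $\liminf\|\nabla f\|>0$. All the divergent examples also satisfy (A2).

When every $f_i$ is bounded below, the guarantee of [4] covers IG and RR alike for $s>1/3$. Without that assumption, the ordering decides whether the method converges at all. This already happens for the familiar schedule $\alpha/\sqrt t$.

## 3 Random Reshuffling Method

**Algorithm RR.** Start from $x^1$. In epoch $t=1,2,\dots$, draw an independent uniform permutation $\pi_t$ and set

$$x^t_0=x^t,\qquad x^t_k=x^t_{k-1}-\gamma_t\nabla f_{\pi_t(k)}(x^t_{k-1})\quad(1\le k\le n),\qquad x^{t+1}=x^t_n .$$

After $T$ epochs, return $x^{T^*}$, where $T^*\in\{1,\dots,T\}$ is drawn with probability proportional to $\gamma_t$.

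We measure stationarity by $\|\nabla f\|$. Under (A1), this is within constant factors of the envelope gradient $\|\nabla e_{1/(4L)}f\|$ used in [1].

### 3.1 Summary of Convergence Results

Mishchenko, Khaled and Richtárik [2] assume the growth condition

$$\nu(x)^2\le2A\,(f(x)-f^*)+B^2. \tag{2}$$

Given (A0) and (A1), this follows from (A3), from the conditions of [3] and [5], and from lower boundedness of every $f_i$ [4]. The recent survey [6] also states the nonconvex theory under (2). For a strongly convex average, no separate variance assumption is needed [7], but there (2) holds automatically.

| Assumptions besides (A0), (A1) | Conclusion for RR | Source |
|---|---|---|
| (A2), (A3) | $O(T^{-2/3})$ | [1] |
| condition (2) | $O(n^{-1/3}T^{-2/3})$ for large $T$ | [2] |
| every $f_i$ bounded below | $\nabla f\to0$ if $\sum\gamma_t=\infty$, $\sum\gamma_t^3<\infty$ | [4] |
| none | the same, for nonincreasing $\gamma_t$ | Theorem 1 |
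| none | $\Theta(T^{-1/2})$ for fixed $n$ | Theorem 2 |
| (A2) | $\Theta((nT)^{-1/2})$ for $T\ge n^3$ | Theorem 2 |

Table 2: Rates are for $\mathbb E\|\nabla f\|^2$, except in the last row, which is for $(\mathbb E\|\nabla f\|)^2$.

For independent sampling, variance growing quadratically with distance is known as Blum–Gladyshev noise [8–10]. In that oracle model, Fazla et al. [9] prove complexities of order $\varepsilon^{-6}$ in general and $\varepsilon^{-4}$ under mean-square smoothness, the latter attained with variance reduction.

### 3.2 Review of Proof Techniques

The usual proofs treat an epoch as one full gradient step plus an error. They lead to an inequality of the form

$$\mathbb E f(x^{t+1})\le f(x^t)-c\,\gamma_t\|\nabla f(x^t)\|^2+C\gamma_t^3\,\nu(x^t)^2 ,$$

which is closed by (2). Passing to the Moreau envelope of $f$ does not remove the need for (2), because that envelope contains no information about $\nu$.

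Following [11], the proof in [1] isolates the mean error $\sum_{i\ne j}\nabla^2f_i\nabla f_j$ and bounds its effect. This expression is a gradient. Smith, Dherin, Barrett and De [12] used that fact to show, by a Taylor expansion over one epoch, that RR follows on average the loss $f+\frac\gamma{4n}\sum_i\|\nabla f_i\|^2$; see also [13]. The idea that RR penalizes the variance is theirs.

Their expansion is not enough for our purpose. It requires third derivatives, and its remainder grows faster than linearly in $\nu$. We therefore use a function that evaluates the components along the epoch and needs no expansion.

## 4 The Reshuffling Envelope

### 4.1 Background

Let $\pi$ be a uniform permutation, and let $k$ be independent and uniform on $\{0,\dots,n-1\}$. Write $\mathbf E$ for the average over $(\pi,k)$. If $\sum c_i=\sum c_i'=0$ and $C_k=\sum_{j\le k}c_{\pi(j)}$, then

$$\mathbf EC_k=0,\qquad \mathbf E\langle C_k,c'_{\pi(k+1)}\rangle=-\frac1{2n}\sum_i\langle c_i,c_i'\rangle,\qquad \mathbf E\|C_k\|^2=\frac{n+1}{6n}\sum_i\|c_i\|^2\le\frac14\sum_i\|c_i\|^2. \tag{3}$$

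These standard identities (compare [2]) follow from $\mathbb E\langle c_{\pi(j)},c'_{\pi(l)}\rangle=-\frac{1}{n(n-1)}\sum_i\langle c_i,c'_i\rangle$ for $j\ne l$.

Put $b_i=\nabla f_i-\nabla f$ and $S_k=\sum_{j\le k}b_{\pi(j)}$. A variance is at most the corresponding second moment, so

$$\frac1n\sum_i\|b_i(x)-b_i(y)\|^2\le L^2\|x-y\|^2. \tag{4}$$

In particular, $\nu$ is $L$-Lipschitz.

**Reshuffling envelope and mean direction.** Define

$$V_\gamma(x):=\mathbf E\,f_{\pi(k+1)}\big(x-\gamma S_k(x)\big)-\frac\gamma4\nu(x)^2-f^*,\qquad m_\gamma(x):=\mathbf E\,\nabla f_{\pi(k+1)}\big(x-\gamma S_k(x)\big).$$

Throughout we write

$$\theta:=nL\gamma,\qquad q(x):=\tfrac12L\gamma\sqrt n\,\nu(x),\qquad\text{so that}\quad q^2=\tfrac14L\theta\gamma\nu^2 .$$

### 4.2 Properties

**Lemma 1.** *Assume (A1) and $\theta\le1/40$.*

*(a) $V_\gamma(x)$ is nondecreasing in $\gamma$, and*
$$f-f^*+\tfrac\gamma8\nu^2\le V_\gamma\le f-f^*+\tfrac\gamma2\nu^2 .$$

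*(b) $\|m_\gamma-\nabla f\|\le q$.*

*(c) For all $x,\delta\in\mathbb R^d$,*
$$V_\gamma(x+\delta)\le V_\gamma(x)+\langle m_\gamma(x),\delta\rangle+2L\|\delta\|^2+\frac{\theta^2q(x)^2}{8L}.$$

*(d) If $\nabla^2f$ is $L_H$-Lipschitz, then $\|m_\gamma-\nabla f\|\le\sqrt2L\gamma\nu+\frac18L_Hn\gamma^2\nu^2$.*

*Proof.* Define $r_k$ by

$$\nabla f_{\pi(k+1)}(x-\gamma S_k)=\nabla f(x)+b_{\pi(k+1)}(x)+r_k. \tag{5}$$

Then $\|r_k\|\le L\gamma\|S_k\|$, and (3) gives $\mathbf E\|r_k\|^2\le q^2$. Since $m_\gamma-\nabla f=\mathbf Er_k$, this proves (b).

**(a)** By (3) and (5),

$$\partial_\gamma V_\gamma=\tfrac12\nu^2-\mathbf E\langle r_k,S_k\rangle-\tfrac14\nu^2,\qquad\text{so}\qquad\big|\partial_\gamma V_\gamma-\tfrac14\nu^2\big|\le\tfrac14\theta\nu^2. \tag{6}$$

Integrate, starting from $V_0=f-f^*$.

**(c)** Along $x_\tau=x+\tau\delta$, the maps $\tau\mapsto b_i(x_\tau)$ are Lipschitz. Their derivatives $\dot b_i$ exist almost everywhere and sum to zero. By (3) and (4), $\mathbf E\|\dot S_k\|^2\le nL^2\|\delta\|^2/4$. For almost every $\tau$,

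$$\frac d{d\tau}V_\gamma(x_\tau)=\langle m_\gamma(x_\tau),\delta\rangle-\gamma\,\mathbf E\langle\nabla f+b_{\pi(k+1)}+r_k,\dot S_k\rangle-\frac\gamma{2n}\sum_i\langle b_i,\dot b_i\rangle .$$

By (3), the term with $\nabla f$ vanishes, and the term with $b_{\pi(k+1)}$ cancels the last sum exactly. Applying Cauchy–Schwarz to the term with $r_k$ gives

$$\frac d{d\tau}V_\gamma(x_\tau)\le\langle m_\gamma(x_\tau),\delta\rangle+\frac\theta2q(x_\tau)\|\delta\| .$$

By (3) and (4), $m_\gamma$ is $2L$-Lipschitz and $q$ is $(\theta L/2)$-Lipschitz. Integrate over $[0,1]$ and use $\frac\theta2q\|\delta\|\le\frac L2\|\delta\|^2+\frac{\theta^2q^2}{8L}$.

**(d)** We use the swapping argument of [14]. Draw an independent uniform index $I$, and obtain $\pi'$ from $\pi$ by exchanging the values $I$ and $\pi(k+1)$. Then $(\pi',k)$ has the law of $(\pi,k)$. Moreover, $\pi'(k+1)=I$, and the prefix sums satisfy $\|S_k'-S_k\|\le\|b_I-b_{\pi(k+1)}\|$.

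Hence $m_\gamma=\mathbb E\nabla f_I(x-\gamma S_k')$ lies within $\sqrt2L\gamma\nu$ of

$$\mathbb E\nabla f_I(x-\gamma S_k)=\mathbf E\nabla f(x-\gamma S_k).$$

Since $\mathbf ES_k=0$, this vector lies within $\frac12L_H\gamma^2\mathbf E\|S_k\|^2\le\frac18L_Hn\gamma^2\nu^2$ of $\nabla f(x)$. □

## 5 RR without Bounded Gradients

### 5.1 Convergence Analysis

**Lemma 2 (One epoch).** *Assume (A1) and $\theta\le1/40$. Let $x^+$ be the result of one RR epoch from $x$. Then*

$$\mathbb E\,V_\gamma(x^+)\le V_\gamma(x)-\frac{n\gamma}2\|m_\gamma(x)\|^2+21\,\theta^3\gamma\,\nu(x)^2. \tag{7}$$

*For every permutation, we also have*

$$\|x^+-x\|\le2n\gamma\big(\|\nabla f(x)\|+\theta\nu(x)\big). \tag{8}$$

*Proof.* Let $x_0=x,\dots,x_n=x^+$ be the inner iterates. For $0\le k<n$, put $d_k=\nabla f_{\pi(k+1)}(x_k)-\nabla f_{\pi(k+1)}(x)$. Write

$$a=\|\nabla f(x)\|,\qquad \bar d=\frac1n\sum_k\|d_k\|,\qquad \bar r=\frac1n\sum_k\|r_k\|,\qquad m=m_\gamma(x).$$

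Since $x_k=x-\gamma S_k-k\gamma\nabla f(x)-\gamma\sum_{j<k}d_j$, we have $\|d_k-r_k\|\le\theta(a+\bar d)$. Averaging over $k$ gives $a+\bar d\le2(a+\bar r)$. Therefore

$$x^+-x=-n\gamma\Big(\nabla f(x)+\frac1n\sum_kr_k+w\Big),\qquad\|w\|\le2\theta(a+\bar r),\qquad\|x^+-x\|\le2n\gamma(a+\bar r).$$

As $\|S_k\|\le n\nu$, we have $\bar r\le\theta\nu$, which proves (8).

The vector $\nabla f(x)+\frac1n\sum_kr_k$ has mean $m$. Also $\mathbb E\bar r^2\le q^2$ and $a\le\|m\|+q$, so $\mathbb E(a+\bar r)^2\le(\|m\|+2q)^2$. Lemma 1(c) now yields

$$\begin{aligned}\mathbb EV_\gamma(x^+)-V_\gamma(x)&\le-n\gamma\|m\|^2+n\gamma\theta\big[10(\|m\|+2q)^2+q^2/8\big]\\&\le-n\gamma(1-20\theta)\|m\|^2+81\,n\gamma\theta q^2 .\end{aligned}$$

Finally, $n\gamma\theta q^2=\frac14\theta^3\gamma\nu^2$. □

In both lemmas, $f^*$ is only an additive constant. Assumption (A0) enters now: it gives $\gamma\nu^2\le8V_\gamma$, so the envelope controls the error term in its own descent inequality.

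Write $\theta_t=nL\gamma_t$ and $\Delta_1=f(x^1)-f^*+\frac12\gamma_1\nu(x^1)^2$.

**Theorem 1.** *Assume (A0) and (A1), and let $\gamma_t>0$ be nonincreasing.*

*(i) If $\sum\gamma_t=\infty$ and $\sum\gamma_t^3<\infty$, then almost surely*

$$\sup_t\big[f(x^t)+\gamma_t\nu(x^t)^2\big]<\infty\qquad\text{and}\qquad\nabla f(x^t)\to0 .$$

*(ii) If $\theta_1\le1/40$, then with $K=\exp(168\sum_{t\le T}\theta_t^3)$,*

$$\mathbb E\|\nabla f(x^{T^*})\|^2\le4KL\Delta_1\,\frac{1+\sum_{t\le T}\theta_t^2}{\sum_{t\le T}\theta_t}.$$

*Proof.* Let $Y_t=V_{\gamma_t}(x^t)$ and $m_t=m_{\gamma_t}(x^t)$. Whenever $\theta_t\le1/40$, Lemma 1(a) and (7) give $Y_t\ge0$ and

$$\mathbb E_tY_{t+1}\le(1+168\theta_t^3)Y_t-\tfrac12n\gamma_t\|m_t\|^2. \tag{9}$$

**(ii)** Unrolling (9) gives

$$\max_{t\le T}\mathbb EY_t\le K\Delta_1,\qquad\sum_{t\le T}n\gamma_t\,\mathbb E\|m_t\|^2\le2K\Delta_1. \tag{10}$$

By Lemma 1(a,b), $\|\nabla f(x^t)\|^2\le2\|m_t\|^2+4L\theta_tY_t$. Multiply by $\theta_t$ and sum.

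**(i)** Inequality (9) holds from some epoch onward, and the iterate at that epoch takes finitely many values.

We use the Robbins–Siegmund theorem [15]. It states that if $Y_t,B_t\ge0$ are adapted and $\mathbb E_tY_{t+1}\le(1+c_t)Y_t-B_t$, with $c_t\ge0$ summable, then almost surely $Y_t$ converges and $\sum B_t<\infty$.

Thus $\sum\gamma_t\|m_t\|^2<\infty$, and Lemma 1(a) gives the first assertion. It follows that $\theta_t\nu(x^t)\to0$ and $\|m_t-\nabla f(x^t)\|\to0$.

Let $a_t=\|\nabla f(x^t)\|$ and fix $\varepsilon>0$. For large $t$ with $a_t\ge\varepsilon$, we have $a_t\le2\|m_t\|$, and (8) gives

$$|a_{t+1}-a_t|\le4\theta_ta_t\le16\,\theta_t\|m_t\|^2/\varepsilon .$$

These increments are summable. Since $\sum\gamma_t=\infty$, we have $a_t<\varepsilon$ infinitely often. At all sufficiently late such times, (8) gives $a_{t+1}\le2\varepsilon$. Hence $\limsup a_t\le2\varepsilon$. □

### 5.2 Convergence Rate

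For $\gamma_t=\alpha/\sqrt t$, Theorem 1(ii) gives the rate $O(\log T/\sqrt T)$. This holds for every $\alpha>0$, by applying the bound from the first epoch with $\theta_t\le1/40$. Constant stepsizes remove the logarithm.

**Theorem 2.** *Assume (A0) and (A1).*

*(i) With $\gamma_t\equiv1/(40nL\sqrt T)$,*
$$\mathbb E\|\nabla f(x^{T^*})\|^2\le161\,L\Delta_1/\sqrt T .$$

*(ii) Suppose $\nabla^2f$ is $L_H$-Lipschitz and $T\ge n^3$. With $\gamma_t\equiv1/(40L\sqrt{nT})$,*
$$\mathbb E\|\nabla f(x^{T^*})\|\le\frac{10\sqrt{L\Delta_1}}{(nT)^{1/4}}+\frac{L_H\Delta_1}L\sqrt{\frac nT}=O\big((nT)^{-1/4}\big).$$

*(iii) For all $n\ge2$, $T\ge1$ and $L,\Delta>0$, there is a one-dimensional problem satisfying (A0)–(A2), with $\nu(x^1)=0$ and $f(x^1)-f^*\le\Delta$, such that*
$$|f'(x^t)|^2=\frac{L\Delta}{15\sqrt{nT}}\qquad(1\le t\le T)$$
*for every choice of permutations and of stepsizes $0<\gamma_t\le1/(nL)$. Its constant $L_H$ tends to zero as $nT\to\infty$.*

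*Proof.* In (i) and (ii) we have $T\theta^3\le40^{-3}$, so $K\le1.003$. Part (i) follows from Theorem 1(ii).

For (ii), combine Lemma 1(d), the bound $\gamma\nu^2\le8V_\gamma$, and (10):

$$\mathbb E\|\nabla f(x^{T^*})\|\le\sqrt{\frac{2K\Delta_1}{n\gamma T}}+4L\sqrt{\gamma K\Delta_1}+L_Hn\gamma K\Delta_1 .$$

Substitute $\gamma$, and note that $\sqrt{n/T}\le(nT)^{-1/4}$ when $T\ge n^3$.

For (iii), we combine a long gentle slope, as in [9], with components of opposite curvature, as in lower bounds for arbitrary permutations [16]. Scale so that $L=1$. For the rest of the report, fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Put

$$\varepsilon^2=\frac\Delta{15\sqrt{nT}},\qquad\ell=\frac\Delta{2\varepsilon},\qquad f'(x)=-\varepsilon\chi(x/\ell),\qquad f_i(x)=f(x)+\frac{c_i}2x^2 .$$

The $c_i$ consist of $\lfloor n/2\rfloor$ pairs $\pm\frac12$, and one zero if $n$ is odd. Then $|f''|\le\frac12$, $f(0)-f^*\le\Delta$, and $|f'''|=O(\varepsilon^3/\Delta^2)$.

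Start at $x^1=0$. All iterates are nonnegative. For any order,

$$x^{t+1}\le\Big(1-\frac{\gamma_t^2}4\Big)^{\lfloor n/2\rfloor}x^t+n\gamma_t\varepsilon\Big(1+\frac{\gamma_t}2\Big)^n\le\Big(1-\frac{n\gamma_t^2}{24}\Big)x^t+2n\gamma_t\varepsilon .$$

Maximizing over $\gamma_t$ shows that $x^{t+1}-x^t\le\min\{2\varepsilon,\,24n\varepsilon^2/x^t\}$. Hence $(x^{t+1})^2\le(x^t)^2+50n\varepsilon^2$. It follows that $x^t\le\varepsilon\sqrt{50nT}\le\ell$, and so $f'(x^t)=-\varepsilon$. □

Thus the rate $T^{-2/3}$ does not survive the removal of (A3), although convergence does.

### 5.3 RR on the Moreau Envelopes

For $0<\lambda<1/L$, let $e_\lambda f_i(x)=\min_y\{f_i(y)+\frac1{2\lambda}\|y-x\|^2\}$, and let $e_0f_i=f_i$. Given $\kappa\ge0$ with $\kappa\gamma_1L<1$, consider

$$x^t_k=x^t_{k-1}-\gamma_t\nabla e_{\kappa\gamma_t}f_{\pi_t(k)}(x^t_{k-1}). \tag{11}$$

This is RR for $\kappa=0$, and the reshuffled proximal point method for $\kappa=1$. Proximal steps are usually the more stable choice [17]. Here the opposite holds, because the Moreau envelope subtracts the variance that reshuffling adds.

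**Theorem 3.** *For $0\le\kappa<1/2$, Theorem 1(i) holds for the method (11). For every $\kappa>1/2$ it fails, already with $d=1$, $n=2$ and $f$ convex.*

*Proof.* **The case $\kappa<1/2$.** The gradient $g=\nabla e_\lambda f_i(x)$ is the unique solution of $g=\nabla f_i(x-\lambda g)$. For $\lambda L\le1/2$, this equation shows that $g$ is $2L$-Lipschitz in $x$ and $4L\|\nabla f_i(x)\|$-Lipschitz in $\lambda$. Also, $\partial_\lambda e_\lambda f_i=-\frac12\|g\|^2$.

Let $W_\gamma$ be the function $V_\gamma$ formed from the components $e_\lambda f_i$, with $\lambda=\kappa\gamma$ and the same constant $f^*$. Tildes denote the other quantities formed from these components. Put $G^2=\nu^2+\|\nabla f\|^2=\frac1n\sum_i\|\nabla f_i\|^2$.

For almost every small $\gamma$, the derivative $dW_\gamma/d\gamma$ has three contributions.

- Differentiating with $\lambda$ fixed gives $\frac14\nu^2+O(\theta G^2)$, by (6) and $\tilde\nu=\nu+O(\theta G)$.
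- Differentiating the functions $e_\lambda f_i$ in $\lambda$ gives $-\frac\kappa2G^2+O(\theta G^2)$.
- Differentiating $\tilde S_k$ and $\tilde\nu^2$ in $\lambda$ gives $O(\theta G^2)$, since $\partial_\lambda\tilde S_k=O(nLG)$ and $\partial_\lambda\tilde\nu^2=O(LG^2)$.

Let $c=(1-2\kappa)/8$. Using $\|\nabla f\|^2\le2L(f-f^*)$, we obtain, for $\theta$ below a threshold depending only on $\kappa$,

$$\frac{dW_\gamma}{d\gamma}\ge c\,\nu^2-2L(f-f^*).$$

Integrating gives

$$W_\gamma\ge\tfrac12(f-f^*)+c\gamma\nu^2,\qquad W_{\gamma'}\le\big(1+4L(\gamma-\gamma')\big)W_\gamma\quad(\gamma'\le\gamma).$$

In particular, $\gamma G^2=O(W_\gamma)$. Apply Lemma 2 to the envelopes, with $2L$ in place of $L$. For large $t$, this gives (9) for $W_{\gamma_t}(x^t)$ and $\tilde m_t$, with factor $1+O(\theta_t^3+\gamma_t-\gamma_{t+1})$. The excess over 1 is summable.

Moreover, $\|\tilde m_t-\nabla f(x^t)\|=O(\theta_tG)$, and (8) holds with $O(\theta G)$ in place of $\theta\nu$. The proof of Theorem 1(i) now applies.

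**The case $\kappa>1/2$.** Define $h$ by $h(0)=0$ and $h'(r)=\chi(1-r)$. It is smooth, convex and bounded below, and $h(r)=r$ for $r\ge0$. Take $f_\pm(x)=h(x)\pm x^2/2$.

For $x\ge1$ and small $\lambda$, we have $\nabla e_\lambda f_\pm(x)=(1\pm x)/(1\pm\lambda)$. For small $\gamma$ and $x\ge2$, either order therefore gives

$$x^+\ge\frac{1-(\gamma-\lambda)^2}{1-\lambda^2}\,x-3\gamma\ge\big(1+(2\kappa-1)\gamma^2\big)x-3\gamma .$$

Choose $\gamma_t^2=2/((2\kappa-1)(t+t_0))$ with $t_0$ large. If $(2\kappa-1)\gamma_tx^t\ge6$, then $x^{t+1}\ge(1+\frac1{t+t_0})x^t$, and the same condition holds at $t+1$. For large $x^1$, we get $x^t\to\infty$ and $f'(x^t)=1$. □

## 6 Counterexamples

**Theorem 4.** *Let $\gamma_t=\alpha t^{-s}$ with $\alpha>0$, and let $0<\delta<1$. In each case below, there are $C^\infty$ components on $\mathbb R^3$ satisfying (A0)–(A2), and a starting point, such that with probability at least $1-\delta$,*

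$$f(x^t)\to\infty\qquad\text{and}\qquad\liminf_t\|\nabla f(x^t)\|>0 .$$

- *(a) IG with $0<s\le1/2$, $n=3$ and $f$ convex.*
- *(b) SGD, taking one step for each $t$, with $0<s\le1/2$ and $n=2$.*
- *(c) RR with $0<s\le1/3$ and $n=2$.*

Part (c) with $s=1/3$ shows that $\sum\gamma_t^3<\infty$ cannot be replaced by $\sum\gamma_t^p<\infty$ for any $p>3$. Parts (a) and (b) serve only to separate the orderings, and we do not claim that their ranges are sharp.

### 6.1 Preparations

We may choose $\alpha$ freely, since multiplying all components by a constant rescales it.

We may also start at any time $t_0$ from any point. The trajectories below stay in $\{z>0\}$, where $z$ is the last coordinate. Choose distinct points in $\{z<-1\}$, one for each step before time $t_0$. Alter the components in small disjoint balls around them, so that each step leads to the next point and the last leads to the desired start. This preserves (A0)–(A2), with larger constants.

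Without this alteration, the examples apply to the tail $(\gamma_t)_{t\ge t_0}$, whose steps can be arbitrarily small. The divergence is therefore not caused by large initial steps.

Finally, set $\Gamma(y,z)=\chi(|y|^2/z^2)\chi(1/z)$ for $z>0$, and $\Gamma=0$ otherwise. This smooth cutoff equals 1 on $\{z\ge1,\ |y|\le z\}$. If $\beta$ is complex with real part at most 1, then $\Gamma(y,z)\,y\,z^\beta$ has bounded second and third derivatives, by homogeneity.

### 6.2 Fixed Order

Use coordinates $(y,z)\in\mathbb C\times\mathbb R$. Let $\zeta=e^{2\pi\mathrm i/3}$, $\omega=-3\sqrt3$ and $c(z)=z^{1+\mathrm i\omega}$. With $h$ as in Section 5.3, define

$$f_j(y,z)=\tfrac12|y|^2+h(z)+\Gamma(y,z)\operatorname{Re}\big(\bar y\,\zeta^jc(z)\big),\qquad j=0,1,2 .$$

The average $f=\frac12|y|^2+h(z)$ is convex.

Suppose an epoch with small $\gamma$ starts at a point where

$$|y|\le\gamma z,\qquad\gamma z\ge2. \tag{12}$$

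The inner steps are

$$y_{j+1}=(1-\gamma)y_j-\gamma\zeta^jc(z_j),\qquad z_{j+1}=z_j-\gamma-\gamma\operatorname{Re}\big(\bar y_j\zeta^jc'(z_j)\big).$$

Hence $z_j=z+O(\gamma^2z)$ and $y_j=y-\gamma c(z)\sum_{l<j}\zeta^l+O(\gamma^2z)$, so the cutoff stays equal to 1. Using $1+\zeta+\zeta^2=0$ and $\bar cc'=(1+\mathrm i\omega)z$, we find

$$\begin{aligned}y_3&=(1-\gamma)^3y+\gamma^2(2+\zeta)c(z)+O(\gamma^3z),\\ z_3&=z-3\gamma+\gamma^2z\operatorname{Re}\big[(1+\mathrm i\omega)(2\zeta+\zeta^2)\big]+O(\gamma^3z).\end{aligned}$$

The real part equals 3, and $|2+\zeta|=\sqrt3<3$. For small $\gamma$, (12) therefore gives $|y_3|\le\gamma z$ and $z_3\ge(1+\gamma^2)z$.

Take $\alpha=1$, so that $\gamma_t^2\ge1/t$. Then $\gamma_tz^t$ is nondecreasing, (12) persists, and $z^t\to\infty$. Since $\partial_zf=1$ along the run, (a) follows. □

### 6.3 SGD and RR

These examples use a noise-driven ratchet, an idea from statistical physics [18]. One coordinate slides down a slope toward larger variance. The noise shakes a second coordinate, which drives a third one uphill fast enough that the slope never ends.

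Let $N$ be the number of steps per index $t$, so $N=1$ for SGD and $N=2$ for RR. We first study the process

$$U_{t_0}=0,\qquad U_{t+1}=(1-\gamma_t)^NU_t+a_t\xi_t. \tag{13}$$

Here $\xi_t$ is a fair sign independent of the past, $a_t$ is determined by the past, $\gamma_t\le1/2$, and $\gamma_t/4\le a_t^2\le4\gamma_t$.

Divide time into consecutive blocks. Each has a first part with $\sum\gamma_t\in[1,2]$ and a second part with $\sum\gamma_t\in[7,8]$. Each block receives a sign $\varsigma$, determined by the past at its start. Call the block *good* if $10\le\varsigma U_t\le R$ throughout its second part.

**Lemma 3.** *There are absolute constants $R,c_0>0$ such that the good blocks almost surely have lower density at least $c_0$. Moreover, the event $E=\{|U_t|\le\log t\text{ for all }t\ge t_0\}$ has probability tending to 1 as $t_0\to\infty$.*

*Proof.* Since $\sum_{j<t}\gamma_j\prod_{j<l<t}(1-\gamma_l)\le1$, Azuma's inequality gives $\mathbb P(|U_t|>\log t)\le2e^{-(\log t)^2/8}$. This is summable, which proves the second claim.

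In a block starting at $t'$, write $U_t=P_t(U_{t'}+M_t)$, where $P_t=\prod_{t'\le j<t}(1-\gamma_j)^N\in[e^{-40},1]$. The martingale $M$ has increments of size between $\frac12\sqrt{\gamma_j}$ and $2e^{40}\sqrt{\gamma_j}$. Their squares sum to at most $Q=40e^{80}$.

At the end of a block, $P_t\le1/2$. So the sum of $|U_{t'}|$ over the first $J$ blocks is at most the sum of their final values of $|M|$. By the martingale strong law, this is at most $(\sqrt Q+o(1))J$. Hence the blocks with $|U_{t'}|\le2\sqrt Q$ have lower density at least $1/2$.

Condition on the start of such a block. Let $M'$ be the value of $M$ after its first part, and put $\mu=16(1+10e^{40}+4\sqrt Q)$. For late blocks, the bounds $e^{x^2/4}\le\cosh x\le e^{x^2/2}$ on $[-1,1]$ give

$$\mathbb Ee^{\mu\varsigma M'}\ge e^{\mu^2/16},\qquad\mathbb Ee^{2\mu\varsigma M'}\le e^{2\mu^2Q}.$$

By the Paley–Zygmund inequality, $\varsigma M'\ge10e^{40}+4\sqrt Q$ with probability at least $p=\frac14e^{-2\mu^2Q}$.

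We now apply Doob's inequality twice. Given the first part, $|M_t-M'|\le2\sqrt Q$ throughout the second part with probability at least $3/4$. Also, $\max|M_t|>2\sqrt{Q/p}$ has probability at most $p/4$.

Thus the block is good with probability at least $p/2$, for $R=2\sqrt Q+2\sqrt{Q/p}$. The martingale strong law gives the claim with $c_0=p/4$. □

*Proof of Theorem 4(b,c).* Put $\varepsilon^2=c_0/40$ and take $\alpha^3=12/\varepsilon^2$. Define

$$Z_t=\frac{N\varepsilon\alpha\,t^{1-s}}{1-s},\qquad\beta=\frac{(2N-1)s}{2(1-s)}\le\frac34,\qquad A(z)=A_0z^\beta ,$$

where $A_0$ is chosen so that $A(Z_t)=\gamma_t^{1/2-N}$ for all $t$.

Let $\phi$ be smooth, odd and compactly supported, with $|\phi|\le1$, $|\phi'|\le2$, and $\phi=1$ on $[1,R+9]$. Set

$$f(u,v,z)=\tfrac12u^2-4\phi(u)\cos v-\tfrac12\sin2v+h\big(\tfrac v2-\varepsilon z\big),\qquad f_\pm=f\pm\Gamma(u,z)A(z)u .$$

These components satisfy (A0)–(A2). Start at a large time $t_0$ from $(0,v_0,Z_{t_0})$, with $v_0\in2\pi\mathbb Z$.

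In Steps 1 and 2 we replace $h(r)$ by $r$. Where $\Gamma=1$, a step on $f_\pm$ is then

$$\begin{aligned}u&\leftarrow(1-\gamma)u\mp\gamma A(z)+4\gamma\phi'(u)\cos v,\\ v&\leftarrow v+\gamma\big(\tfrac12-2\sin^2v-4\phi(u)\sin v\big),\\ z&\leftarrow z+\gamma\varepsilon\mp\gamma A'(z)u .\end{aligned} \tag{14}$$

Write $x^t=(u_t,v_t,z_t)$. For SGD, let $-\xi_t$ be the sign of the sampled component. For RR, let $\xi_t$ be the sign of the first component. Define $U_t$ by (13), with $a_t=\gamma_t^NA(z_t)$ if $z_t\in[Z_t/2,2Z_t]$, and $a_t=\sqrt{\gamma_t}$ otherwise.

**Step 1: the coordinates $u$ and $z$.** We show by induction that, on $E$,

$$|u_t-U_t|\le9,\qquad Z_t/2\le z_t\le2Z_t. \tag{15}$$

For $z\ge Z_t/2$ we have $0\le A'(z)\le2A(Z_t)/Z_t=O(t^{-1/8})$. Since $|u_t|\le9+\log t$, the first step increases $z$ by $\gamma_t(\varepsilon+o(1))$.

For RR, let $(u',v',z')$ be the point after the first step. Then $\frac13\gamma_t^{-1/2}\le|u'|\le3\gamma_t^{-1/2}<z'$. So $\Gamma=1$ there, and $u'$ is outside the support of $\phi$. Since $s\le1/3$,

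$$|A'(z')u'|\le\frac6{\gamma_t^2Z_t}\le\frac3{\varepsilon\alpha^3}=\frac\varepsilon4 .$$

The two large moves of $u$ combine to

$$\xi_t\gamma_t\big[A(z')-(1-\gamma_t)A(z_t)\big]=a_t\xi_t+o(\gamma_t).$$

For both methods and large $t_0$, it follows that

$$|u_{t+1}-(1-\gamma_t)^Nu_t-a_t\xi_t|\le9\gamma_t,\qquad|z_{t+1}-z_t-N\varepsilon\gamma_t|\le N\varepsilon\gamma_t/4 .$$

As $Z_{t+1}-Z_t=N\varepsilon\gamma_t(1+o(1))$, (15) holds at $t+1$.

**Step 2: the ratchet.** For $\gamma<1/6$, the $v$-update in (14) is increasing in $v$, and it moves every multiple of $\pi$ to the right. Hence $j=\lfloor v/\pi\rfloor$ never decreases. Give each block the sign $\varsigma=-(-1)^j$, using the value of $j$ at its start.

Suppose that $E$ holds, a block is good, and $j$ does not increase during it. In its second part, (15) gives $\phi(u_t)=\varsigma$. The first step at time $t$ therefore changes $v$ by

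$$\gamma_t\big(\tfrac12-2\sin^2v_t+4|\sin v_t|\big).$$

The second step of RR changes it by $\gamma_t(\frac12-2\sin^2v_t+O(\gamma_t))$. In both cases $v_{t+1}-v_t\ge\gamma_t/2$. The total gain is at least $7/2>\pi$, a contradiction.

So every good block increases $j$. With $\Sigma_t=\sum_{t_0\le l<t}\gamma_l$, Lemma 3 and (15) give, almost surely on $E$,

$$\frac{v_t-v_0}2-\varepsilon z_t\ge\Big(\frac{\pi c_0}{20}-4\varepsilon^2-o(1)\Big)\Sigma_t\longrightarrow\infty. \tag{16}$$

**Step 3: restoring $h$.** Choose $t_0$ so that also $\mathbb P(E)\ge1-\delta/2$. By (16), the infimum of $(v-v_0)/2-\varepsilon z$ over all inner and outer iterates is almost surely finite on $E$. By periodicity, neither this infimum nor $E$ depends on $v_0\in2\pi\mathbb Z$.

For large $v_0$, then, with probability at least $1-\delta$, the event $E$ holds and $v/2-\varepsilon z>0$ at every iterate. On this event, the run with $h$ coincides with the run just analyzed. Hence $f(x^t)\to\infty$ by (16), and $\partial_zf(x^t)=-\varepsilon$ for all $t\ge t_0$. □

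## 7 Further Discussions

Three questions remain open here.

- Without a Lipschitz Hessian, Theorem 2 determines the dependence on $T$ but leaves a factor $\sqrt n$ between the upper and lower bounds.
- Theorem 3 does not cover $\kappa=1/2$, where the variance penalty vanishes to first order.
- Our proof uses monotone stepsizes when it passes from $V_{\gamma_t}$ to $V_{\gamma_{t+1}}$, so it does not cover schedules with infinitely many restarts.

## References

[1] X. Niu. Stochastic, reshuffling vs fixed-ordering methods in large-sum minimization. Report, 2018.

[2] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[3] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *Journal of Machine Learning Research*, 22, 2021.

[4] X. Li, A. Milzarek, and J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM Journal on Optimization*, 33(2), 2023.

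[5] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

[6] K. Emmanouilidis. Random reshuffling: General analysis and improved rates. *arXiv:2612.42798*.

[7] J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. *arXiv:2609.04578*, 2026.

[8] A. Alacaoglu, Y. Malitsky, and S. J. Wright. Towards weaker variance assumptions for stochastic optimization. *arXiv:2504.09951*, 2025.

[9] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. *arXiv:2604.16620*, 2026.

[10] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. *arXiv:2609.30499*, 2026.

[11] J. Z. HaoChen and S. Sra. Random shuffling beats SGD after finite epochs. *arXiv:1806.10077*, 2018.

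[12] S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

[13] P. Beneventano. On the trajectories of SGD without replacement. *arXiv:2312.16143*, 2023.

[14] P. Jain, D. Nagaraj, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *arXiv:1903.01463*, 2019.

[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[16] J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

[17] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3), 2019.

[18] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.
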